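\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lagr}{\mathcal{L}}

\title{A Short Proof of the Generalized LP Dual Gap Bound\\ via an Exchange of Suprema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the lower bound on a perturbed linear program (LP) with bounded variables that results from reusing the optimal multipliers of the nominal LP. Deza, Badilla and Dey (2026) proved that, under a slack condition, the gap of this bound is at most linear in simultaneous perturbations of the objective, the right-hand side and the constraint matrix, with explicit and sharp constants. We give a simpler proof of their theorem. A perturbation adds a bi-affine function to the Lagrangian, and exchanging two suprema shows that the gap is at most the difference between the largest and smallest values of this function on a box. The three constants of the theorem are then the lengths of three intervals. The same argument works under a weaker hypothesis, which allows equality constraints to be perturbed, and it halves two of the constants when the variables are nonnegative.

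\medskip
\noindent\textbf{Keywords:} Sensitivity Analysis \textperiodcentered{} Linear Programming \textperiodcentered{} Lagrangian Duality
\end{abstract}

\section{Introduction}

When an optimization problem is solved many times with slightly different data, the multipliers from one solve give inexpensive dual bounds for the others. Deza, Badilla and Dey~\cite{DBD} build a sensitivity analysis method for mixed-integer programs on this observation. They store one multiplier at each node of a branch-and-bound tree and reuse it after all of the problem data have changed. Their main theorem quantifies what this reuse costs for a single LP.

The theorem concerns the family of problems
\begin{equation}
z_{LP}(\Delta)=\min\left\{(c+\Delta_c)^\top x \mid (A+\Delta_A)x\ge b+\Delta_b,\ x\in X\right\}, \tag{$P(\Delta)$}
\end{equation}
where $A\in\R^{m\times n}$, the perturbation is $\Delta=(\Delta_A,\Delta_b,\Delta_c)$, and $X=\{x\in\R^n:\ell\le x\le u\}$ is a nonempty bounded box. Evaluating the Lagrangian dual function of $P(\Delta)$ at a basic optimal multiplier of $P(0)$ gives a lower bound $f_{LP}(\Delta)$. Theorem~1 of~\cite{DBD} bounds $z_{LP}(\Delta)-f_{LP}(\Delta)$ by an explicit linear function of the norms of $\Delta_A$, $\Delta_b$ and $\Delta_c$. Our aim is a short proof of this theorem that treats the three blocks of data together.

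\paragraph{Related papers.}
Several of our ingredients are classical. The change that a perturbation causes in the Lagrangian, denoted $E$ below, is the function in the marginal value formula of Mills~\cite{Mills}. Treating $\Delta_Ax$, for a fixed $x$, as an error in the right-hand side is a standard companion to Hoffman's error bound~\cite{Hoffman}; see Robinson~\cite{Robinson}. Renegar~\cite{Renegar} bounded changes of the optimal value under perturbations of all the data in terms of distances to infeasibility. Schrage and Wolsey~\cite{SW} reused the multipliers of a branch-and-bound tree for new right-hand sides, and Neumaier and Shcherbina~\cite{NS} used finite variable bounds to turn inexact multipliers into valid dual bounds. Derval et al.~\cite{Derval} give Lagrangian and robust bounds for a constraint matrix that depends on one parameter.

The closest work is the proof in~\cite{DBD}, which is the only earlier proof of the theorem that we know. It splits the gap into three differences by passing through the values $z_{LP}(\Delta_A,\Delta_b,0)$ and $z_{LP}(0)$, and uses a different argument for each. For the matrix perturbation it tightens every row by its worst-case change, in the spirit of Soyster~\cite{Soyster}. It then shows that the tightened polytope lies inside the perturbed one, and compares the tightened and nominal LPs through strong duality for both. Finally, the three estimates are added and regrouped to recover the constants. We keep two ingredients of that proof: the standard bound on basic multipliers, and the lower estimate of $f_{LP}(\Delta)$ obtained by splitting a minimum. Both are proved below.

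\paragraph{Main Contributions.}
\begin{enumerate}
\item A simpler proof: We prove the theorem of~\cite{DBD} in full (Theorem~\ref{thm:main}), working with the dual functions. One two-sided inequality bounds both $z_{LP}(\Delta)$ and $f_{LP}(\Delta)$, and the matrix perturbation is handled by exchanging two suprema. This removes the three-term decomposition, the tightened LP, the inclusion of polytopes and the regrouping. No optimal solution of a primal LP is used.
\item A weaker hypothesis and smaller constants: The same proof does not need a single point with enough slack in every row, and it gives better constants when $\ell\ge0$ (Proposition~\ref{prop:extension}).
\end{enumerate}

Section~\ref{sec:dual} sets up the dual bound, Section~\ref{sec:worst} contains the theorem and its proof, and Section~\ref{sec:conclusion} concludes.

\section{The generalized LP dual and its gap}

\subsection{Bounded Lagrangian dual}\label{sec:dual}

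We rely on two textbook facts~\cite[Chapters 2 and 4]{BT}, and on no other outside result.
\begin{itemize}
\item \emph{Strong duality.} If one LP of a primal--dual pair is feasible and bounded, then both have optimal solutions, and their optimal values agree.
\item \emph{Basic optimal solutions.} If $W$ has full row rank and the LP $\max\{g^\top w: Ww=c,\ w\ge0\}$ is feasible and bounded, then it has a basic optimal solution.
\end{itemize}

For $\lambda\in\R^m_+$, the bounded Lagrangian dual function of $P(\Delta)$ is
\begin{equation}\label{eq:lagr}
\lagr_\Delta(\lambda):=\min_{x\in X}\left\{(c+\Delta_c)^\top x+\lambda^\top\big(b+\Delta_b-(A+\Delta_A)x\big)\right\}.
\end{equation}
We recall how it relates to the usual LP dual. Write $F(A,b):=\{x\in X: Ax\ge b\}$. For $d\in\R^m$, the dual of $\min\{c^\top x:x\in F(A,b+d)\}$ is
\begin{equation}
\max\left\{(b+d)^\top\lambda+\ell^\top\sigma-u^\top\psi \mid A^\top\lambda+\sigma-\psi=c,\ \lambda,\sigma,\psi\ge0\right\}. \tag{$D(d)$}
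\end{equation}
Fix any $\lambda\ge0$ and let $t=c-A^\top\lambda$. Since $\ell\le u$, a best feasible choice of the other variables is $\sigma_j=\max\{t_j,0\}$ and $\psi_j=\max\{-t_j,0\}$, for which $\ell^\top\sigma-u^\top\psi=\min_{x\in X}t^\top x$. So $D(d)$ is always feasible, and it amounts to maximizing $\lagr_0(\lambda)+d^\top\lambda$ over $\lambda\ge0$. In the same way, the dual of $P(\Delta)$ amounts to maximizing $\lagr_\Delta$ over $\lambda\ge0$.

Suppose $P(0)$ is feasible. Following~\cite{DBD}, take any basic optimal solution of $D(0)$ and let $\lambda_0^*$ be its $\lambda$-part. Then $\lambda_0^*$ maximizes $\lagr_0$ over $\R^m_+$, and the \emph{generalized LP dual} is
\[
f_{LP}(\Delta):=\lagr_\Delta(\lambda_0^*).
\]

\subsection{Worst-case analysis}\label{sec:worst}

The bound on the gap involves the following measure of the conditioning of $A$.

\begin{definition}[\cite{DBD}]
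The \emph{Hoffman constant} $\kappa_A$ is the largest absolute value of an entry of $T^{-1}$, as $T$ ranges over the invertible submatrices of $[A^\top,\ I,\ -I]$.
\end{definition}

We use the notation
\[
K:=\kappa_A\|c\|_1,\qquad M:=\max\{\|\ell\|_\infty,\|u\|_\infty\},\qquad \|\Delta_A\|_{1,1}:=\sum_{i,j}|[\Delta_A]_{ij}|.
\]

\begin{theorem}[{Deza, Badilla and Dey~\cite[Theorem 1]{DBD}}]\label{thm:main}
Let $P(0)$ and $P(\Delta)$ be feasible. Assume that $\Delta_A=0$, or that some $x^0\in F(A,b)$ satisfies
\begin{equation}\label{eq:slack}
[\Delta_b]_i+M\sum_{j=1}^n|[\Delta_A]_{ij}|\le (Ax^0-b)_i,\qquad i=1,\dots,m.
\end{equation}
Then
\begin{equation}\label{eq:bound}
z_{LP}(\Delta)-f_{LP}(\Delta)\le K\|\Delta_b\|_1+2M\|\Delta_c\|_1+2MK\|\Delta_A\|_{1,1}.
\end{equation}
\end{theorem}

We first record the standard fact that basic multipliers lie in the cube $Q:=[0,K]^m$; compare~\cite[Lemma 1]{DBD}.

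\begin{lemma}\label{lem:cube}
We have $\lambda_0^*\in Q$. Moreover, if $F(A,b+d)\neq\emptyset$, then the supremum of $\lagr_0(\lambda)+d^\top\lambda$ over $\lambda\ge0$ is attained in $Q$.
\end{lemma}

\begin{proof}
The nonzero entries of a basic feasible solution of $D(d)$ are entries of $T^{-1}c$, for an invertible $n\times n$ submatrix $T$ of $[A^\top,I,-I]$. Each is at most $\kappa_A\|c\|_1$, so the $\lambda$-part of such a solution lies in $Q$. This applies to $\lambda_0^*$. If $y\in F(A,b+d)$, then $\lagr_0(\lambda)+d^\top\lambda\le c^\top y$ for all $\lambda\ge0$. Hence $D(d)$ is bounded and has a basic optimal solution.
\end{proof}

The lemma concerns changes of the right-hand side only, and the optimal multipliers of $P(\Delta)$ need not lie in $Q$. The idea of the proof is that, once $x$ is held fixed, the whole perturbation acts on $\lambda$ as a change of the right-hand side. We therefore maximize over $\lambda$ first and over $x$ afterwards.

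\begin{proof}[Proof of Theorem~\ref{thm:main}]
The perturbation adds
\[
E(x,\lambda):=\Delta_c^\top x+\lambda^\top(\Delta_b-\Delta_Ax)
\]
to the function minimized in~\eqref{eq:lagr}. Hence, for every $\lambda\ge0$,
\begin{equation}\label{eq:sandwich}
\lagr_0(\lambda)+\min_{x\in X}E(x,\lambda)\ \le\ \lagr_\Delta(\lambda)\ \le\ \lagr_0(\lambda)+\max_{x\in X}E(x,\lambda).
\end{equation}
For each fixed $x$, Lemma~\ref{lem:cube} applies with $d=\Delta_b-\Delta_Ax$, because
\begin{equation}\label{eq:pointwise}
F(A,\,b+\Delta_b-\Delta_Ax)\neq\emptyset\qquad\text{for every }x\in X.
\end{equation}
Indeed, this set contains $x^0$ under~\eqref{eq:slack}, as $|x_j|\le M$, and it is the feasible region of $P(\Delta)$ if $\Delta_A=0$. Therefore
\begin{align*}
z_{LP}(\Delta)=\sup_{\lambda\ge0}\lagr_\Delta(\lambda)
&\le\sup_{x\in X}\ \sup_{\lambda\ge0}\ \{\lagr_0(\lambda)+E(x,\lambda)\} &&\text{(strong duality and \eqref{eq:sandwich})}\\
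&=\sup_{x\in X}\ \max_{\lambda\in Q}\ \{\lagr_0(\lambda)+E(x,\lambda)\} &&\text{(Lemma~\ref{lem:cube})}\\
&\le\lagr_0(\lambda_0^*)+\max_{X\times Q}E &&\text{($\lambda_0^*$ maximizes $\lagr_0$).}
\end{align*}
Since $\lambda_0^*\in Q$, the left half of~\eqref{eq:sandwich} gives $f_{LP}(\Delta)\ge\lagr_0(\lambda_0^*)+\min_{X\times Q}E$. Subtracting,
\begin{equation}\label{eq:osc}
z_{LP}(\Delta)-f_{LP}(\Delta)\le\max_{X\times Q}E-\min_{X\times Q}E.
\end{equation}
Now $E$ is a linear combination of the monomials $\lambda_i$, $x_j$ and $\lambda_ix_j$, with coefficients $[\Delta_b]_i$, $[\Delta_c]_j$ and $-[\Delta_A]_{ij}$. On $X\times Q$ these monomials stay in intervals of lengths $K$, $2M$ and $2MK$, respectively. This gives~\eqref{eq:bound}.
\end{proof}

The proof used~\eqref{eq:slack} only through~\eqref{eq:pointwise}, in which the feasible point may depend on $x$. Keeping this weaker condition, and using the exact ranges of the monomials, gives the following extension.

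\begin{proposition}[Extension of Theorem~\ref{thm:main}]\label{prop:extension}
Let $P(0)$ be feasible and let~\eqref{eq:pointwise} hold. Put $h_j:=\max\{u_j,0\}-\min\{\ell_j,0\}$. Then $P(\Delta)$ is feasible, and
\[
z_{LP}(\Delta)-f_{LP}(\Delta)\le K\|\Delta_b\|_1+\sum_{j}(u_j-\ell_j)\,|[\Delta_c]_j|+K\sum_{i,j}h_j\,|[\Delta_A]_{ij}|.
\]
In particular~\eqref{eq:bound} holds, and if $\ell\ge0$ it holds with both factors $2$ removed.
\end{proposition}

\begin{proof}
The upper bound on $\sup_{\lambda\ge0}\lagr_\Delta(\lambda)$ in the proof above needs only~\eqref{eq:pointwise} and the feasibility of $P(0)$. So the dual of $P(\Delta)$ is feasible and bounded. By strong duality $P(\Delta)$ is feasible, and~\eqref{eq:osc} follows as before. On $X\times Q$, the ranges of $\lambda_i$, $x_j$ and $\lambda_ix_j$ have lengths $K$, $u_j-\ell_j$ and $Kh_j$, which gives the displayed bound. Finally, $u_j-\ell_j\le h_j\le 2M$, and $h_j=u_j\le M$ when $\ell\ge0$.
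\end{proof}

The refined objective term $\sum_j(u_j-\ell_j)|[\Delta_c]_j|$ already occurs inside the proof in~\cite{DBD}. The examples there showing that the constants of~\eqref{eq:bound} are sharp have $X=[-1,1]$, so they are consistent with the improvement for $\ell\ge0$.

\begin{remark}
Condition~\eqref{eq:pointwise} covers cases that Theorem~\ref{thm:main} does not. Let $X=[0,1]^2$, write the equation $x_1+x_2=1$ as two inequalities, and perturb it to $(1+\varepsilon)x_1+x_2=1$ with $0<|\varepsilon|\le1$. Here $\Delta_A\ne0$, and~\eqref{eq:slack} fails because every nominally feasible point has zero slack in both rows. Condition~\eqref{eq:pointwise} asks that for each $x\in X$ some $y\in X$ satisfy $y_1+y_2=1-\varepsilon x_1$. This is true, since $1-\varepsilon x_1\in[0,2]$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the gap bound of Deza, Badilla and Dey. It rests on inequality~\eqref{eq:osc}: reusing the nominal multiplier loses at most the amount by which the perturbation term of the Lagrangian varies over $X\times Q$. This inequality involves no norm of $\Delta$, so it retains any cancellation between the changes to $A$, $b$ and $c$. Like the original theorem, it concerns one LP at a time. For a mixed-integer program it controls the loss from reusing multipliers at the nominally feasible nodes that satisfy~\eqref{eq:pointwise}, but not the loss from reusing the branch-and-bound tree itself.

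\end{document}
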